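# THE RISK INFLATION OF VARIABLE SELECTION WITH A LIMITED NUMBER OF FITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the risk inflation of a regression procedure can be when it fits only $N$ subsets of the $p$ predictors. The errors are normal with known variance, and the design is any matrix of full rank. The procedure may choose its subsets adaptively, but it learns about the design only through its fits and must respond continuously to them. As $p,N\to\infty$, the least worst-case risk inflation is asymptotic to $\max\{p/(e\log N),\,2\log p\}$. Thus polynomially many fits improve on overall least squares by only a logarithmic factor. The value $2\log p$ of the orthogonal case can be had on every design if and only if $\log N\ge(1-o(1))\,p/(2e\log p)$. Fitting subsets at random, without regard to the data, is asymptotically optimal. The bound $p/(e\log N)$ also holds on designs whose condition number is polynomial in $p$ and $N$, for selection rules which see only sums of squares and must tolerate errors in them of order $\sigma^2\sqrt{p\log N}$.

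*Key words and phrases.* Minimax, model averaging, multiple regression, query complexity, risk inflation, stepwise selection, stochastic search.

## 0. Introduction

Suppose that a regression model for $Y$ is to be built from predictors $X_1,\dots,X_p$, and that $p$ is too large for every subset to be tried. The usual remedy is a search. A few subsets are fitted, the results suggest further subsets, and in the end one fit is selected or several are averaged. Examples are stepwise regression [Efroymson (1960)], sequential replacement [Miller (1990)] and Gibbs and Metropolis sampling over models [George and McCulloch (1997)]. The hope is that a well directed search will predict almost as well as an exhaustive one.

A natural measure of success is the risk inflation of Foster and George (1994), the largest ratio of a procedure's predictive risk to that of least squares on the correct predictors. Overall least squares has risk inflation $p$. For orthogonal predictors, Foster and George showed that the best value is about $2\log p$. For general predictors, a sufficiently large dimensionality penalty of order $\log p$ gives $O(\log p)$ [see their Section 5 and Birgé and Massart (2001)], and exponential weighting gives $1+4\log p$ [Leung and Barron (2006)]. These procedures use every subset. Foster and George pointed this out in their Section 3, and deferred the study of methods which examine fewer.

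In this paper we find the price of examining fewer subsets. We consider procedures which learn about the design only through $N$ fits and which are *stable*, meaning roughly that they ignore infinitesimal changes in these fits. With $\sigma^2$ known, the least risk inflation that such a procedure can guarantee over all full-rank designs is

$$
(1+o(1))\max\Big\{\frac{p}{e\log N},\ 2\log p\Big\},\qquad p,N\to\infty. \tag{0.1}
$$

The lower bound applies to every stable way of directing the search and combining its results. The upper bound is attained by drawing the subsets blindly and averaging the fits. Except when $\log N$ is of order $p/\log p$ or more, it is also attained by selecting one fit with a criterion resembling $C_p$.

Earlier lower bounds for computationally limited regression are of a different kind. Under complexity assumptions, Zhang, Wainwright and Jordan (2014) treat efficient estimators which are as sparse as the truth, and Foster, Karloff and Thaler (2015) allow $2^{(\log p)^{1-\delta}}$ times as many predictors. Zhang, Wainwright and Jordan (2017) treat coordinatewise penalties. Our bound neither implies nor follows from these. It restricts access to the design, but it needs no complexity assumption or sparsity of the estimate, and it is sharp.

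The closest earlier work is combinatorial. Esmer, Kulik, Marx, Neuen and Sharma (2022) consider finding, within a factor $\alpha$, the smallest member of an upward closed family of subsets of $p$ points. The number of membership queries needed is $\{1+(\alpha-1)^{\alpha-1}/\alpha^\alpha\}^p$, up to polynomial factors. Its logarithm is about $p/(e\alpha)$ for large $\alpha$, so the counting behind the constant $1/e$ is already in their work. Hidden sets were used for oracle lower bounds by Jensen and Korte (1982), and guessing a superset of an unknown support goes back to Prange (1962). A regression fit, however, returns much more than a yes or no, and it is noisy. We show that on suitable designs the extra information is useless, and that on all designs the noise adds only the floor $2\log p$.

Section 1 defines search procedures and stability. Section 2 obtains the lower bound. Section 3 describes the random search and bounds its risk. Section 4 combines these results to obtain (0.1). Section 5 gives a second lower bound, for much less collinear designs, and Section 6 concludes. The lemmas and the proof for Section 5 are in the Appendix.

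## 1. Search procedures and their risk

Let

$$
Y=\mu+\varepsilon,\qquad \mu=X\beta,\qquad \varepsilon\sim N_n(0,\sigma^2I), \tag{1.1}
$$

where $X=[X_1,\dots,X_p]$ is $n\times p$ of rank $p$, $X_1=(1,\dots,1)'$ and $\sigma^2$ is known. All our bounds are uniform in $n\ge p$. In proofs we take $\sigma=1$.

A *model* is a set $\gamma\subset\{1,\dots,p\}$ containing 1. Its hat matrix $H_\gamma$ projects onto the span of $\{X_i:i\in\gamma\}$. Write

$$
\mathrm{SSE}_\gamma=|Y-H_\gamma Y|^2,\qquad b_\gamma=|\mu-H_\gamma\mu|.
$$

The correct model is $\eta=\{1\}\cup\{i:\beta_i\ne0\}$, and $B_j=\{\beta:|\eta|=j\}$. An estimator $\hat\mu$ has predictive risk $R(\beta,\hat\mu)=E|\hat\mu-\mu|^2$. The two forms of risk inflation defined by Foster and George are

$$
\mathrm{RI}(\hat\mu)=\sup_\beta\frac{R(\beta,\hat\mu)}{|\eta|\sigma^2},\qquad
\widetilde{\mathrm{RI}}(\hat\mu)=\sup_\beta\frac{R(\beta,\hat\mu)}{\min_\gamma(b_\gamma^2+|\gamma|\sigma^2)}. \tag{1.2}
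$$

Both depend on $X$, and $\mathrm{RI}\le\widetilde{\mathrm{RI}}$. We prove lower bounds for the first and upper bounds for the second.

A *table* is a family $H=(H_\gamma)$ of orthogonal projections in which $H_\gamma$ has rank $|\gamma|$ and fixes $X_1$. Every design has a table. An *$N$-fit procedure* is a measurable rule, defined for all tables, of the following form. It is given $Y$, $\sigma^2$ and an independent random seed $\omega$. For $i=1,\dots,N$ it names a model $\gamma_i$, using all that it has seen so far, and is shown $H_{\gamma_i}$. It then returns an estimate $\hat\mu$.

Each fit thus supplies fitted values, residuals and leverages, as well as $\mathrm{SSE}_\gamma$. If $\hat\mu$ is always one of the $H_{\gamma_i}Y$, we have a selection/estimation (s/e) procedure.

Some restriction is needed before the count $N$ has any force. The exact hat matrices of the $p-1$ simple regressions determine all the others, so a procedure could carry out any number of fits in private. We impose the following condition.

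**DEFINITION 1.1.** An $N$-fit procedure is *stable* if, for every table $H$ and almost every $(y,\omega)$, the list $(\gamma_1,\dots,\gamma_N)$ and the estimate $\hat\mu$ are continuous at $H$ as functions of the table. Here $y$ carries Lebesgue measure.

No modulus of continuity is required. There are two main classes of examples.

First, an s/e procedure is stable if its decisions are based on the values $\mathrm{SSE}_\gamma$ rounded to a fixed number of decimal places, however large. This is because a nonconstant quadratic form in $y$ takes any given value only on a null set. Forward, backward, stepwise and replacement searches with such rounding are all included.

Second, a stochastic search is stable if its move probabilities and final weights are continuous in the $\mathrm{SSE}_\gamma$, the moves being made by comparison with uniform random numbers. This includes Gibbs and Metropolis sampling under $g$-priors, in exact arithmetic.

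What stability excludes is, for example, preferring one model to another of the same size because of an arbitrarily small difference in fit.

## 2. A lower bound for stable searches

The following bound holds for all $p$ and $N$.

**THEOREM 2.1.** *For every stable $N$-fit procedure and all integers $2\le j,d\le p$,*

$$
\sup_X\sup_{\beta\in B_j}R(\beta,\hat\mu)\ \ge\ \sigma^2d\,\big[1-N(d/p)^{j-1}\big]. \tag{2.1}
$$

The idea is to make all models of a given size span nearly the same space, except for the small models which contain $\eta$. Fix orthonormal vectors $e_1,\dots,e_p$ with $e_1=X_1/\sqrt n$. Let $F_s$ be the span of $e_1,\dots,e_s$, and let $Q$ be the table in which $Q_\gamma$ projects onto $F_{|\gamma|}$. Call $\gamma$ *revealing* if

$$
\gamma\supset\eta\quad\text{and}\quad|\gamma|<d. \tag{2.2}
$$

For any $\eta$ and almost any $\mu\in F_d$, Lemma A.1 constructs designs $X(t)$ in which $\eta$ is the correct model for $\mu$, and yet $H_\gamma\to Q_\gamma$ as $t\to0$ for every nonrevealing $\gamma$. A small model which omits just one correct predictor then looks like a model which omits them all.

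**PROOF OF THEOREM 2.1.** We may assume that the right side of (2.1) is positive. Draw $\eta$ uniformly from the models of size $j$. Let $\mu=\sum_{l\le d}\mu_le_l$ with independent $\mu_l\sim N(0,A^2)$. Take $\eta,\mu,\varepsilon,\omega$ independent, and put $Y=\mu+\varepsilon$.

First run the procedure on the table $Q$. Its list $\gamma_1^0,\dots,\gamma_N^0$ and its estimate $\hat\mu^0$ depend only on $(Y,\omega)$. A fixed model is revealing with probability at most

$$
\binom{d-2}{j-1}\Big/\binom{p-1}{j-1}\le(d/p)^{j-1}.
$$

Hence the event $\mathcal E$ that no $\gamma_i^0$ is revealing satisfies

$$
P(\mathcal E\mid\mu,\varepsilon,\omega)\ge1-N(d/p)^{j-1}. \tag{2.3}
$$

Now let $H(t)$ be the table of $X(t)$, which has full rank for small $t$. Let $\hat\mu(t)$ be the estimate obtained from it. Form $\tilde H(t)$ by replacing the revealing entries of $H(t)$ with those of $Q$, so that $\tilde H(t)\to Q$.

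By stability, almost surely the run on $\tilde H(t)$ has the list $(\gamma_i^0)$ for all small $t$, and its estimate tends to $\hat\mu^0$. On $\mathcal E$, the tables $H(t)$ and $\tilde H(t)$ agree at every model on this list. By induction on the steps, the runs on these two tables then coincide. Thus $\hat\mu(t)\to\hat\mu^0$ almost surely on $\mathcal E$.

Given $(\eta,\mu)$, the design $X(t)$ is fixed and $\mu=X(t)\beta$ for some $\beta\in B_j$. For every $t$, the left side of (2.1) is therefore at least

$$
E\big(|\hat\mu(t)-\mu|^2\,I[X(t)\text{ has full rank}]\big).
$$

By Fatou's lemma and (2.3), it is at least

$$
E\big(|\hat\mu^0-\mu|^2I[\mathcal E]\big)\ge\big[1-N(d/p)^{j-1}\big]\,E|\hat\mu^0-\mu|^2.
$$

Since $\hat\mu^0$ is a function of $(Y,\omega)$, the last expectation is at least the Bayes risk $dA^2/(1+A^2)$. Let $A\to\infty$. □

The bound is informative for realistic $p$ and $N$. For $p=10^4$ and $N=10^9$, the choice $j=24$, $d=3537$ shows that the worst-case risk inflation exceeds 140. By comparison, $2\log p\approx18.4$.

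## 3. A canonical random search

This section describes a search which ignores the data, and two ways of using its fits.

### 3.1. The list of models

Let $\gamma_1$ be the full model. Draw $\gamma_2,\dots,\gamma_N$ independently, each by choosing a size uniformly from $\{1,\dots,p\}$ and then a model of that size uniformly. This is sampling from a familiar prior on models; see Scott and Berger (2010). Put $D_i=|\gamma_i|$.

Fix a model $\gamma$ of size $j$. For $i\ge2$ and $j\le d\le p$,

$$
P[\gamma_i\supset\gamma,\ D_i\le d]=\frac1p\sum_{s=j}^d\frac{\binom{s-1}{j-1}}{\binom{p-1}{j-1}}=\frac{\binom dj}{j\binom pj}\ge\frac1j\Big(\frac{d-j+1}{p}\Big)^j.
$$

For $2\le M\le N$, let $\gamma_m$ be a smallest model containing $\gamma$ among $\gamma_1,\dots,\gamma_M$. Summing the tail probabilities of $D_m$ gives

$$
ED_m\le j+\int_0^\infty e^{-(M-1)(x/p)^j/j}\,dx\le d_j(M)\equiv j+p\Big(\frac j{M-1}\Big)^{1/j}, \tag{3.1}
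$$

where we used $\Gamma(1+1/j)\le1$. Note also that $b_{\gamma_m}\le b_\gamma$.

### 3.2. Selecting one fit

Let $\hat\mu_S=H_{\gamma_{\hat\imath}}Y$, where $\hat\imath$ minimizes $\mathrm{SSE}_{\gamma_i}+\sigma^2\mathrm{pen}_i$ and

$$
\mathrm{pen}_i=\tfrac32D_i+5\sqrt{D_iL_i}+4L_i,\qquad L_i=\log(i^2D_i). \tag{3.2}
$$

This penalty has the general form studied by Birgé and Massart (2001, 2007). It charges a model for its dimension and for the time taken to find it.

The procedure is stable. Indeed, if two listed models have the same hat matrix, their penalties differ. Otherwise their criteria differ by a nonconstant polynomial in $y$. So for almost every $y$ the minimizer is unique, and hence locally constant in the table.

**THEOREM 3.1.** *For all $X$ and $\beta$, every model $\gamma$ of size $j$, and $2\le M\le N$,*

$$
R(\beta,\hat\mu_S)\le2b_\gamma^2+\sigma^2\Big[\Big(\sqrt{d_j(M)}+5\sqrt{\log(pM^2)}\Big)^2+34\Big].
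$$

**PROOF.** Condition on the list and apply Lemma A.2 with $\tau=0$ and the index $m$ of (3.1). We have $L_m\le\log(pM^2)$, and $(\sqrt D+c)^2$ is increasing and concave in $D$ for $c\ge0$. The result follows from Jensen's inequality. □

### 3.3. Averaging the fits

For very large $N$ we use a continuous-time form of the progressive mixture of Barron (1987), Yang (2000) and Catoni (2004). It rests on the relation between logarithmic loss and integrated quadratic loss; see George, Liang and Xu (2006).

Rescale so that $\sigma=1$. Add to $sY$ an independent $n$-dimensional Brownian bridge on $[0,1]$. The result is $Y_s=s\mu+W_s$, where $W$ is a standard Brownian motion.

Suppose we are given finitely many continuous adapted processes $f_i(s)$ on $[a,a']$, and positive weights $\pi_i$ with sum at most 1. Define

$$
\Lambda_i(s)=\exp\Big\{\int_a^sf_i'\,dY-\frac12\int_a^s|f_i|^2\,du\Big\},\qquad
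f(s)=\frac{\sum_i\pi_i\Lambda_i(s)f_i(s)}{\sum_i\pi_i\Lambda_i(s)}. \tag{3.3}
$$

The *mixture* of the $f_i$ is $(a'-a)^{-1}\int_a^{a'}f(s)\,ds$.

Fix $0<\delta\le1/4$, and put

$$
f_i(s)=H_{\gamma_i}Y_s/s,\qquad \pi_i=\tfrac12\delta\,i^{-1-\delta},\qquad 1\le i\le N.
$$

Let $\hat\mu_0$ be their mixture on $[\delta,1-\delta]$. Let $\hat\mu_A$ be the mixture on $[1-\delta,1]$ of the same $f_i$, with weights $\pi_i/2$, together with the constant process $f_0=\hat\mu_0$, with weight $1/2$.

By Itô's formula, for $i\ge1$,

$$
\Lambda_i(s)=(a/s)^{D_i/2}\exp\big\{|H_{\gamma_i}Y_s|^2/(2s)-|H_{\gamma_i}Y_a|^2/(2a)\big\},
$$

while $\Lambda_0(s)=\exp\{\hat\mu_0'(Y_s-Y_a)-(s-a)|\hat\mu_0|^2/2\}$. These expressions are continuous in the hat matrices, so $\hat\mu_A$ is a stable $N$-fit procedure.

**THEOREM 3.2.** *There is a constant $C_\delta$, depending only on $\delta$, such that for all $X$ and $\beta$, every model $\gamma$ of size $j$, and $2\le M\le N$,*

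(i) $R(\beta,\hat\mu_A)\le b_\gamma^2+\sigma^2\big[(1+2\delta)\,d_j(M)+C_\delta(1+\log M)\big]$;

(ii) $R(\beta,\hat\mu_A)\le b_\gamma^2+\sigma^2\big[(2+12\delta)\log M+C_\delta\,d_j(M)\big]$.

**PROOF.** Condition on the list and take $m$ as in (3.1). Then $E|f_m(s)-\mu|^2\le b_\gamma^2+D_m/s$. Three applications of Lemma A.3 give

$$
\begin{aligned}
E|\hat\mu_A-\mu|^2&\le b_\gamma^2+\frac{D_m}{1-\delta}+\frac2\delta\log\frac2{\pi_m},\\
E|\hat\mu_A-\mu|^2&\le E|\hat\mu_0-\mu|^2+\frac2\delta\log2,\\
E|\hat\mu_0-\mu|^2&\le b_\gamma^2+\frac{D_m}\delta+\frac2{1-2\delta}\log\frac1{\pi_m}.
\end{aligned}
$$

Here $\log(1/\pi_m)\le(1+\delta)\log M+\log(2/\delta)$. Also $(1-\delta)^{-1}\le1+2\delta$ and $2(1+\delta)/(1-2\delta)\le2+12\delta$. Now average over the list using (3.1). The first inequality gives (i). The other two give (ii), since $d_j(M)\ge1$. □

## 4. The least risk inflation with $N$ fits

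We now show that the bounds of Sections 2 and 3 agree.

**THEOREM 4.1.** *Let $p,N\to\infty$ in any manner, and put $\rho=\max\{p/(e\log N),\,2\log p\}$.*

(i) *Every stable $N$-fit procedure has $\sup_X\mathrm{RI}(\hat\mu)\ge(1-o(1))\rho$.*

(ii) *If $\delta\to0$ slowly enough, then $\sup_X\widetilde{\mathrm{RI}}(\hat\mu_A)\le(1+o(1))\rho$.*

(iii) $\sup_X\widetilde{\mathrm{RI}}(\hat\mu_S)\le(1+o(1))\max\{p/(e\log N),\,210\log p\}$.

**PROOF.** To prove (i), recall that on an orthogonal design every estimator has $\mathrm{RI}\ge(2-o(1))\log p$ [Foster and George (1994), Theorem 4.1(ii) and (4.13)]. By convexity of the loss, this includes randomized estimators. So we may assume that $\rho=p/(e\log N)$. Apply Theorem 2.1 with

$$
k=\lceil\log N\rceil,\qquad j=k+1,\qquad d=\lfloor p\,(kN)^{-1/k}\rfloor. \tag{4.1}
$$

Then $j\le p$ for large $p$, $d\sim p/e$ and $N(d/p)^k\le1/k$. Dividing (2.1) by $j$ gives (i).

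For the upper bounds, put $T=\log(N-1)$ and $r=p/(eT)\sim p/(e\log N)$. Let $\gamma$ be any model, let $j=|\gamma|$, and put $x=T/j$. Then

$$
d_j(N)/j=1+r\,j^{1/j}\,xe^{1-x}.
$$

Note that $xe^{1-x}\le1$ and $j^{1/j}\le3/2$. Fix $x_0\ge5$.

If $x\le x_0$, take $M=N$. Since $j\ge T/x_0\to\infty$, we have, uniformly in such $j$,

$$
d_j(M)/j\le1+(1+o(1))r,\qquad (\log M)/j\le x_0+1. \tag{4.2}
$$

If $x>x_0$, take $M=\min(N,p^j+1)$. Since $d_j(p^j+1)\le3j$,

$$
d_j(M)/j\le3+\tfrac32\,r\,x_0e^{1-x_0},\qquad (\log M)/j\le\log p+1. \tag{4.3}
$$

To prove (ii), first fix $\delta$, and choose $x_0$ so that $\frac32C_\delta x_0e^{1-x_0}\le\delta$. Use Theorem 3.2(i) with (4.2), and Theorem 3.2(ii) with (4.3). In both cases

$$
R(\beta,\hat\mu_A)\le b_\gamma^2+(1+7\delta+o(1))\rho\,j,
$$

uniformly in $X$, $\beta$ and $\gamma$. Hence $\widetilde{\mathrm{RI}}(\hat\mu_A)\le(1+7\delta+o(1))\rho$. Since $\delta$ was arbitrary, (ii) follows.

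To prove (iii), take $x_0=5$, so that $\frac32x_0e^{1-x_0}<1/7$, and use Theorem 3.1. In case (4.2) we have $\log(pM^2)/j=o(\log p)$, so

$$
[R(\beta,\hat\mu_S)-2b_\gamma^2]/j\le(1+o(1))\max(r,\log p).
$$

In case (4.3) we have $\log(pM^2)/j\le3\log p+2$. By $(u+v)^2\le2u^2+2v^2$, the same ratio is at most

$$
2r/7+150\log p+O(1)\le\max(r,210\log p)+O(1).
$$

This proves (iii). □

We have not tried to optimize the constant 210. Table 1 displays the value $\rho$ for several budgets. By (iii), the first two rows are attained by an s/e procedure.

**TABLE 1.** *The least worst-case risk inflation of a stable search*

| Number of fits $N$ | Risk inflation, asymptotically |
|---|---|
| $p^a$, $a>0$ | $p/(ea\log p)$ |
| $\exp(p^a)$, $0<a<1$ | $p^{1-a}/e$ |
| $\exp(ap/\log p)$, $a>0$ | $\max\{1/(ea),\,2\}\log p$ |
| $2^{p-1}$ | $2\log p$ |

Since the least risk inflation is nonincreasing in $N$, Theorem 4.1 can be inverted.

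**COROLLARY 4.2.** *Consider stable procedures, and let $p\to\infty$.*

(i) *Risk inflation $(2+o(1))\log p$ can be guaranteed on all designs if and only if*

$$
\log N\ge(1-o(1))\,\frac{p}{2e\log p}.
$$

(ii) *Suppose that $K=o(p)$ and $K\ge(2+c)\log p$ for a fixed $c>0$. Then the least $N$ for which risk inflation at most $K$ can be guaranteed on all designs satisfies $\log N\sim p/(eK)$.*

When the first term of (0.1) dominates, the least favorable model has about $\log N$ predictors, and the search must settle for a model with about $p/e$. The next result shows that the random search is also optimal for many other model sizes.

**THEOREM 4.3.** *Suppose that $N\ge2$, $j\to\infty$, $\log N=o(j^2)$ and $pN^{-1/j}/(j+\log(pN))\to\infty$. Then, with the infimum taken over stable $N$-fit procedures,*

$$
\inf_{\hat\mu}\sup_X\sup_{\beta\in B_j}R(\beta,\hat\mu)\sim\sigma^2pN^{-1/j}.
$$

*This value is attained asymptotically by $\hat\mu_S$, which does not use $j$.*

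**PROOF.** In Theorem 2.1 take $d=\lfloor p(jN)^{-1/(j-1)}\rfloor$. Then $d\sim pN^{-1/j}$ and $N(d/p)^{j-1}\le1/j$, which gives the lower bound. In Theorem 3.1 take $\gamma=\eta$ and $M=N$. Then $d_j(N)\sim pN^{-1/j}$, and the other terms are negligible. □

## 5. Designs with moderate condition number

The designs behind Theorem 2.1 are extremely collinear, because they must defeat searches of arbitrarily high precision. At coarser precision, much milder designs suffice.

A *$\tau$-tolerant search* is an s/e procedure which sees neither $Y$ nor the hat matrices. On naming $\gamma$, it receives a number within $\tau\sigma^2$ of the regression sum of squares $|H_\gamma Y|^2$. It names $N$ models and selects one of them, whose exact fit is the estimate. Its rule may be randomized and need not be stable. Its risk is evaluated under the least favorable reporting errors, as in the statistical query model of Kearns (1998).

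The procedure $\hat\mu_S$ can be run in this way, since $\mathrm{SSE}_\gamma=|Y|^2-|H_\gamma Y|^2$ and $|Y|^2$ is common to all models. Let $\kappa(X)$ be the ratio of the extreme singular values of $X$ after its columns are scaled to unit length.

**THEOREM 5.1.** *There is an absolute constant $C$ with the following property. Let $p,N\to\infty$ with $\log N=o(p)$ and $\tau\ge C\sqrt{p\log N}$.*

(i) *Every $\tau$-tolerant search has $\mathrm{RI}\ge(1-o(1))\,p/(e\log N)$ on some design with $\kappa(X)\le(pN)^C$.*

(ii) *If also $\tau=o(p/\log N)$, then $\hat\mu_S$, run as a $\tau$-tolerant search, has $\widetilde{\mathrm{RI}}\le(1+o(1))\,p/(e\log N)$ uniformly over all designs.*

**PROOF.** See the Appendix.

For example, both parts apply when $N=p^a$ and $\tau=p^{2/3}$. The value $p/(ea\log p)$ is then already forced by designs whose condition number is polynomial in $p$.

## 6. Conclusion: the price of an incomplete search

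For stable searches with known $\sigma^2$, risk inflation $(2+o(1))\log p$ can be guaranteed on all designs with $\exp\{p/(2e\log p)\}$ fits. This is far fewer than $2^{p-1}$, and the constant in the exponent cannot be reduced. With smaller budgets $N\to\infty$, the best guarantee is about $p/(e\log N)$, and directing the search by the data does not improve it to first order.

These are worst-case statements. On a favorable design, such as an orthogonal one, a directed search can do far better than a blind one. They are also statements about the number of fits. They do not bound the running time of algorithms, such as the lasso, which work directly with $X$. Nor do they cover searches which resolve arbitrarily close ties exactly.

## APPENDIX

We begin with the designs used in Theorem 2.1. The notation is that of Section 2.

**LEMMA A.1.** *Let $2\le d\le p$, let $\eta$ be a model with $|\eta|\ge2$, and let $\mu=\sum_{l\le d}\mu_le_l$ with $\mu_d\ne0$. There are matrices $X(t)$, $t>0$, continuous in $\mu$ and with first column $X_1$, such that:*

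(i) *$\mu=X(t)\beta$ for a $\beta$ whose correct model is $\eta$;*

(ii) *$X(t)$ has full rank for small $t$;*

(iii) *$H_\gamma\to Q_\gamma$ as $t\to0$ for every nonrevealing $\gamma$.*

**PROOF.** Let $*$ denote the largest index in $\eta$, and let $J=\eta\setminus\{1,*\}$. For $i\notin\{1,*\}$ let $g_i$ be vectors in the span of $e_2,\dots,e_p$, to be chosen below. Put

$$
g_*=\sum_{i\in J}g_i+e_d.
$$

For a model $\gamma$ of size $s\ge2$, let $G_\gamma$ be the square matrix formed by coordinates $2,\dots,s$ of the vectors $g_i$, $i\in\gamma\setminus\{1\}$. If $\gamma$ is nonrevealing, then $\det G_\gamma$ is a nonzero polynomial in the free vectors. There are three cases.

- If $*\notin\gamma$, all columns are free.
- If $*\in\gamma$ and some $i\in J$ is not in $\gamma$, then $g_*$ can be varied freely through $g_i$.
- If $\gamma\supset\eta$, then $s\ge d$. Column operations replace $g_*$ by $e_d$, which is nonzero in coordinates $2,\dots,s$, and the other columns are free.

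There are finitely many models, so the $g_i$ can be chosen, independently of $\mu$, to make all these determinants nonzero.

Let $\Delta_te_l=t^le_l$, and define

$$
X_i(t)=\Delta_tg_i\quad(i\notin\{1,*\}),\qquad
X_*(t)=\sum_{i\in J}X_i(t)+\frac{t^d}{\mu_d}(\mu-\mu_1e_1). \tag{A.1}
$$

Solving the second equation for $\mu$ gives (i). Also

$$
\Delta_t^{-1}X_*(t)=\sum_{i\in J}g_i+\sum_{l=2}^dt^{d-l}\frac{\mu_l}{\mu_d}e_l\ \longrightarrow\ g_*.
$$

Fix a nonrevealing $\gamma$ of size $s\ge2$. Split the matrix with columns $\Delta_t^{-1}X_i(t)$, $i\in\gamma\setminus\{1\}$, into a block $U_t$ of coordinates $2,\dots,s$ and a block $V_t$ of coordinates $s+1,\dots,p$. Then $U_t\to G_\gamma$, which is invertible, and $V_t$ is bounded. Taking $\gamma$ to be the full model gives (ii).

For small $t$, the span of these $X_i(t)$ is the graph of a linear map from coordinates $2,\dots,s$ to coordinates $s+1,\dots,p$. Its $(l,l')$ entry is $t^{l-l'}(V_tU_t^{-1})_{ll'}$, which is $O(t)$ because $l>l'$. So the span tends to that of $e_2,\dots,e_s$. Adjoining $X_1$ gives (iii), which is trivial for $s=1$. □

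The next result gives Theorem 3.1. It allows for the reporting errors of Section 5.

**LEMMA A.2.** *Let $\sigma=1$, and fix models $\gamma_1,\dots,\gamma_N$. With the penalty (3.2), suppose that $\hat\imath$ minimizes $\mathrm{SSE}_{\gamma_i}+\mathrm{pen}_i$ to within $2\tau$. Then for every $m$,*

$$
E|H_{\gamma_{\hat\imath}}Y-\mu|^2\le2b_{\gamma_m}^2+\big(\sqrt{D_m}+5\sqrt{L_m}\big)^2+34+4\tau.
$$

**PROOF.** Abbreviate the subscript $\gamma_i$ to $i$. Let $Z_i=\varepsilon'(\mu-H_i\mu)/b_i$, with $Z_i=0$ if $b_i=0$. Put

$$
S_i=2Z_i^2+\tfrac32|H_i\varepsilon|^2.
$$

The loss of the $i$th fit is $\ell_i=b_i^2+|H_i\varepsilon|^2$. Since $(b_i+2Z_i)^2\ge0$,

$$
\mathrm{SSE}_i-|\varepsilon|^2=b_i^2+2b_iZ_i-|H_i\varepsilon|^2\ge\ell_i/2-S_i.
$$

Comparing $\hat\imath$ with $m$ yields

$$
\ell_{\hat\imath}/2\le\mathrm{SSE}_m-|\varepsilon|^2+\mathrm{pen}_m+2\tau+2+\sum_i(S_i-\mathrm{pen}_i-2)_+. \tag{A.2}
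$$

Lemma 1 of Laurent and Massart (2000) states that, for independent standard normal $\xi_l$, nonnegative $a_l$ and $x>0$,

$$
P\Big[\sum a_l(\xi_l^2-1)\ge2\big(x\textstyle\sum a_l^2\big)^{1/2}+2x\max a_l\Big]\le e^{-x}.
$$

Now $Z_i$ is independent of $H_i\varepsilon$, and $2(4+9D_i/4)^{1/2}\le5\sqrt{D_i}$. Taking $x=L_i+u$ gives

$$
P\big[S_i-\mathrm{pen}_i-2>5\sqrt{D_iu}+4u\big]\le e^{-L_i-u},\qquad u>0.
$$

Therefore

$$
E(S_i-\mathrm{pen}_i-2)_+\le e^{-L_i}\int_0^\infty\big(5\sqrt{D_iu}+4u\big)e^{-u}\,du\le9\sqrt{D_i}\,e^{-L_i}\le9/i^2.
$$

These terms sum to less than 15. Also $E(\mathrm{SSE}_m-|\varepsilon|^2)=b_m^2-D_m$. Taking expectations in (A.2),

$$
E\ell_{\hat\imath}\le2b_m^2+D_m+10\sqrt{D_mL_m}+8L_m+34+4\tau,
$$

which implies the result. □

The following inequality is the basis of Theorem 3.2.

**LEMMA A.3.** *In (3.3), suppose that $E\int_a^{a'}|f_i|^2\,ds<\infty$ for all $i$. Then the mixture $\bar f$ satisfies, for every $m$,*

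$$
E|\bar f-\mu|^2\le\frac1{a'-a}\Big[\int_a^{a'}E|f_m(s)-\mu|^2\,ds+2\log\frac1{\pi_m}\Big].
$$

**PROOF.** Let $\Lambda=\sum\pi_i\Lambda_i$. By Itô's formula $d\Lambda_i=\Lambda_if_i'\,dY$, so $d\Lambda=\Lambda f'\,dY$. Since $\Lambda(a)\le1$ and $\Lambda(a')\ge\pi_m\Lambda_m(a')$,

$$
\int f'\,dY-\frac12\int|f|^2\,ds=\log\frac{\Lambda(a')}{\Lambda(a)}\ge\log\pi_m+\int f_m'\,dY-\frac12\int|f_m|^2\,ds.
$$

Substitute $dY=\mu\,ds+dW$ and take expectations. The integrals against $dW$ have mean zero, since $|f|\le\sum|f_i|$. Completing squares gives

$$
E\int|f-\mu|^2\,ds\le E\int|f_m-\mu|^2\,ds+2\log(1/\pi_m).
$$

Jensen's inequality finishes the proof. □

It remains to prove Theorem 5.1. The construction plants one near dependency in a Gaussian design. A related device is used by Kelner, Koehler, Meka and Rohatgi (2024).

**PROOF OF THEOREM 5.1.** For (ii), Lemma A.2 shows that the reporting errors add at most $4\tau$ to the bound of Theorem 3.1. The assumptions imply $\log N=o(p^{1/3})$, so $p/\log N$ is of larger order than $\log p$. Hence (ii) follows as in Theorem 4.1(iii).

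For (i), all constants implied by $O(\cdot)$ are absolute. We use two elementary bounds for matrices $G$ with independent standard normal entries and at most $p$ rows and columns:

$$
P\big[\|G\|>pN\big]\le N^{-2},\qquad P\big[\|G^{-1}\|>(pN)^2\big]\le N^{-2}\quad(G\text{ square}). \tag{A.3}
$$

The first is Markov's inequality for the squared Frobenius norm. For the second, the least singular value is at least $p^{-1/2}$ times the least distance of a column from the span of the others. Each such distance is distributed as $|N(0,1)|$, so the probability is at most $p^{3/2}(pN)^{-2}$.

*The design.* Take $k,j,d$ from (4.1), and put $h=d-1$ and $t=(pN)^{-4}$. Draw $\eta$ uniformly from the models of size $j$, and define $*$ and $J$ as in Lemma A.1. Let $g_i$, $i\notin\{1,*\}$, be independent standard normal vectors in the span of $e_2,\dots,e_p$. Let $\Delta$ fix $e_2,\dots,e_d$ and multiply $e_{d+1},\dots,e_p$ by $t$. Define

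$$
X_i=\Delta g_i,\qquad X_*=\sum_{i\in J}X_i+te_2,\qquad\mu=\sqrt h\,e_2.
$$

Then $\eta$ is the correct model.

The matrix $[X_2,\dots,X_p]$ factors as $\Delta ZT$. Here $Z$ has columns $g_i$, with $e_2$ in position $*$, and the entries of $T$ and $T^{-1}$ are at most $1/t$ in absolute value. After a permutation of its columns, $Z$ is block triangular, with diagonal blocks 1 and a square standard normal matrix. By (A.3), with probability $1-O(N^{-2})$ all three factors and their inverses have norm $(pN)^{O(1)}$.

Scaling the columns to unit length at most squares the condition number, and $X_1$ is orthogonal to the other columns. So $\kappa(X)\le(pN)^C$ with this probability.

*A single fit.* Fix $\eta$ and a model $\gamma$ which is nonrevealing in the sense of (2.2). Put $s=|\gamma|-1$. We claim that, with probability $1-O(N^{-2})$,

$$
b_\gamma^2=(h-s)_++O\big(\sqrt{p\log N}\big). \tag{A.4}
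$$

If $\gamma\supset\eta$, then $s\ge h$ and $b_\gamma=0$, so the claim holds. It is also clear for $s=0$.

In the remaining cases, the predictors in $\gamma\setminus\{1\}$ span the range of $\Delta G$, where the law of $G$ is within total variation distance $t$ of that of a $(p-1)\times s$ standard normal matrix. This is immediate if $*\notin\gamma$. If $*\in\gamma$, subtract from $X_*$ the $X_i$ with $i\in J\cap\gamma$, and divide by $|J\setminus\gamma|^{1/2}\ge1$. What remains is $\Delta$ times a standard normal vector which is independent of the other columns and is shifted by at most $t$. Since $t\le N^{-2}$, we may take $G$ to be standard normal.

Suppose first that $s\le h$. Let $G_1$ consist of the first $h$ rows of $G$, and let $c$ minimize $|\mu-G_1c|$. Then

$$
|\mu-G_1c|^2\le b_\gamma^2\le|\mu-G_1c|^2+t^2\|G\|^2|c|^2.
$$

Completing $G_1$ to a square matrix can only lower its least singular value. So by (A.3), with probability $1-O(N^{-2})$ we have $|c|^2\le h(pN)^4$, and the last term is at most $t^2(pN)^7\le1$.

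The range of $G_1$ is a uniformly random $s$-dimensional subspace of $\mathbb R^h$. By concentration on the sphere,

$$
|\mu-G_1c|^2=h-s+O\big(\sqrt{h\log N}\big)
$$

with probability $1-O(N^{-2})$. This proves (A.4) for $s\le h$. For $s>h$, apply the upper bound to the first $h$ columns of $G$.

Given the design, $\varepsilon'H_\gamma\mu$ is centered normal with variance at most $h$, and $|H_\gamma\varepsilon|^2\sim\chi^2_{s+1}$. Combining their tail bounds with (A.4), we obtain, with probability $1-O(N^{-2})$,

$$
\begin{aligned}
|H_\gamma Y|^2&=\min(s,h)+s+1+O\big(\sqrt{p\log N}\big),\\
|H_\gamma Y-\mu|^2&=b_\gamma^2+|H_\gamma\varepsilon|^2\ge d-O\big(\sqrt{p\log N}\big).
\end{aligned} \tag{A.5}
$$

*The search.* Report the nominal value $\min(s,h)+s+1$ whenever it is within $\tau$ of $|H_\gamma Y|^2$, and report the true value otherwise. Consider the list which the search would produce if every report were nominal. It depends only on the seed $\omega$. As in (2.3), it contains a revealing model with probability at most $N(d/p)^k\le1/k$.

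By a union bound, with probability $1-1/k-O(1/N)$ the list contains no revealing model, (A.5) holds for all its members, and $\kappa(X)\le(pN)^C$. If $C$ is large enough, then on this event all the reports are indeed nominal. The search therefore produces this list, and its loss is at least $d-o(p)$.

Averaging over the random design shows that some $X$ with $\kappa(X)\le(pN)^C$ and some $\beta\in B_j$ have risk at least $(1-o(1))p/e$. Dividing by $j\sim\log N$ gives (i). □

## REFERENCES

BARRON, A. R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation* 85–91. Springer, New York.

BIRGÉ, L. and MASSART, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3** 203–268.

BIRGÉ, L. and MASSART, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* **138** 33–73.

CATONI, O. (2004). *Statistical Learning Theory and Stochastic Optimization.* Springer, Berlin.

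EFROYMSON, M. A. (1960). Multiple regression analysis. In *Mathematical Methods for Digital Computers* 191–203. Wiley, New York.

ESMER, B. C., KULIK, A., MARX, D., NEUEN, D. and SHARMA, R. (2022). Faster exponential-time approximation algorithms using approximate monotone local search. In *Proc. 30th European Symposium on Algorithms.*

FOSTER, D. P. and GEORGE, E. I. (1994). The risk inflation criterion for multiple regression. *Ann. Statist.* **22** 1947–1975.

FOSTER, D. P., KARLOFF, H. and THALER, J. (2015). Variable selection is hard. In *Proc. 28th Conference on Learning Theory.*

GEORGE, E. I., LIANG, F. and XU, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Statist.* **34** 78–91.

GEORGE, E. I. and MCCULLOCH, R. E. (1997). Approaches for Bayesian variable selection. *Statist. Sinica* **7** 339–373.

JENSEN, P. M. and KORTE, B. (1982). Complexity of matroid property algorithms. *SIAM J. Comput.* **11** 184–190.

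KEARNS, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* **45** 983–1006.

KELNER, J., KOEHLER, F., MEKA, R. and ROHATGI, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. In *Proc. 37th Conference on Learning Theory.*

LAURENT, B. and MASSART, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

LEUNG, G. and BARRON, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52** 3396–3410.

MILLER, A. J. (1990). *Subset Selection in Regression.* Chapman and Hall, New York.

PRANGE, E. (1962). The use of information sets in decoding cyclic codes. *IRE Trans. Inform. Theory* **8** 5–9.

SCOTT, J. G. and BERGER, J. O. (2010). Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. *Ann. Statist.* **38** 2587–2619.

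YANG, Y. (2000). Mixing strategies for density estimation. *Ann. Statist.* **28** 75–87.

ZHANG, Y., WAINWRIGHT, M. J. and JORDAN, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Proc. 27th Conference on Learning Theory.*

ZHANG, Y., WAINWRIGHT, M. J. and JORDAN, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.* **11** 752–799.
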